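# Optimal Convergence Rates of Derivative-Free State Estimation for a Class of Triangular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsinias and Kitsos recover the state of a triangular system by an iteration that evaluates the nonlinearity along one curve per step. We determine how fast any deterministic scheme of this kind can converge in the worst case, if its sensitivity to output noise is to remain bounded. We consider $n$-dimensional chains with a bounded Lipschitz nonlinearity in the last equation. When the couplings have fixed signs and are bounded above and away from zero, the least error after $\nu$ evaluations at noise level $\delta$ is $\delta^{1-(1-1/n)^{\nu+1}}$, up to factors independent of $\nu$ and $\delta$. The best order of convergence is therefore $n/(n-1)$, and an explicit iteration attains it. The benefit of parallel evaluations is also determined. When the couplings are only bounded, measurable and nonzero, the rate $\eta^\nu/\nu!$ is attainable for every $\eta>0$ at almost every initial time. Examples with couplings $\pm1$ show that $\eta$ cannot be replaced by any prescribed sequence tending to zero.

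## I. Introduction

The state of a triangular system can be estimated with or without its nonlinearity. Observers such as those of [2], [3] integrate the nonlinearity in a feedback loop, and Newton-type observers [4] linearize it repeatedly. Differentiators use only a bound on it. In dimension $n$ and at noise level $\delta$, their error is then of order $\delta^{1/n}$ at best. This limit belongs to the theory of Landau–Kolmogorov inequalities (see [5], [6], and [7], [8] for optimal differentiators). Between these extremes lies the method of Tsinias and Kitsos [1], whose $\nu$-th step evaluates the nonlinearity along the curve produced by the previous step and never differentiates the output.

This note asks how good such a sequence of estimates can be. The basic error bound in [1] is geometric in $\nu$. As Section IV of [1] shows, any faster rate can be had by shrinking the observation windows quickly enough, but short windows amplify noise just as difference quotients do. We therefore require a noise gain independent of $\nu$, and we prove lower bounds for all deterministic schemes, together with matching upper bounds.

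We work with the following subclass of the triangular systems of [1], where $n\ge2$ and $t\in[0,1]$:
$$\dot x_i=a_{i+1}(t)x_{i+1},\quad i=1,\dots,n-1,\qquad \dot x_n=f(t,x),\qquad y=x_1. \tag{1.1}$$
We abbreviate the dynamics as $\dot x=A(t)x+bf(t,x)$, with $b=(0,\dots,0,1)'$.

Several of our tools have precedents. Refining a model-free estimate by means of the model is the idea of Le Cam's one-step method, applied to smooth differential equations with random noise in [9]. Adversary arguments and estimators based on consistency with the data are standard in complexity theory [10], [11]. Kacewicz [12], [13] obtained lower bounds for initial value problems by perturbing the vector field away from the evaluation points. The recent lower bounds of [14] for Gauss–Newton methods need a dimension that grows with the number of steps. Here the dimension is fixed, and each perturbation must escape both the evaluations and a measured output. To our knowledge, only the case $\nu=0$ of our bounds was known.

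Section II gives the minimax error for $\nu$ rounds of $m$ parallel evaluations, for couplings of fixed sign bounded away from zero (Proposition 2.1). Section III deduces the optimal order $n/(n-1)$, attains it by an explicit algorithm (Proposition 3.1), and treats more regular nonlinearities (Proposition 3.2). Section IV shows that for the measurable nonzero couplings allowed in [1], the best rate that can be guaranteed is factorial (Propositions 4.1 and 4.2).

*Notations:* $|\cdot|$ is the maximum norm of a vector, the induced norm of a matrix, or the Lebesgue measure of a set. $\|\cdot\|_J$ is the supremum over $J$ (essential, for derivatives), and $J$ is omitted when it is the whole interval. A prime denotes transposition, $\mathbf 1_i$ is the $i$-th unit vector, and $\Phi(t,s)$ is the transition matrix of $A$. We put
$$D_h:=\operatorname{diag}(1,h,\dots,h^{n-1}),\qquad \theta:=1-1/n,\qquad q:=1/\theta=n/(n-1).$$

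## II. Definitions and Main Result

A pair $(f,x)$ is called *admissible* if $f$ is measurable in $t$ and $1$-Lipschitz in the state, $|f|\le1$, and $x$ solves (1.1) with $|x(0)|\le1$. A *$\delta$-measurement* of the pair is a measurable function $\tilde y$ with $\|\tilde y-x_1\|\le\delta$.

**Definition 2.1:** A *$(\nu,m)$-estimator* is a deterministic rule that knows $A$ and $\tilde y$ and works in $\nu$ rounds. In each round it selects $m$ measurable curves $z:[0,1]\to\mathbb R^n$ and receives the functions $f(\cdot,z(\cdot))$. The selection may depend on all earlier answers. After the last round it returns a vector $X\in\mathbb R^n$. We set
$$E^i_{\nu,m}(\delta):=\inf\,\sup\,|X_i-x_i(0)|,$$
where the infimum is over $(\nu,m)$-estimators and the supremum is over admissible pairs and their $\delta$-measurements.

**Remark 2.1:** The first $\nu$ steps of the iteration in [1] form a $(\nu,1)$-estimator. The definition also covers every loop-free interconnection of $\nu$ layers of $m$ copies of $f$, with arbitrary nonlinear and noncausal processing between the layers. All our lower bounds are worst-case bounds, in which the unfavorable $f$ may depend on the estimator.

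In Sections II and III we make the following assumption.

**B1.** Each $a_i$ is measurable and has constant sign, and $\Lambda^{-1}\le|a_i|\le\Lambda$.

Unless stated otherwise, the positive constants $c,C,c_0,C_1,\dots$ depend only on $n$ and $\Lambda$. Define
$$\psi(h):=\min_{1\le j\le n}m^{\frac1{nj}}\,h^{1-\frac{j+1}{2n}},\qquad H_0:=\delta^{1/n},\qquad H_{k+1}:=\psi(H_k). \tag{2.1}$$
The function $\psi$ is strictly increasing and satisfies
$$\psi(h)\ge h\ \ (h\le1),\qquad \psi(sh)\le s^\theta\psi(h)\ \ (s\ge1),\qquad \psi(h)\le m^{1/n}h^\theta. \tag{2.2}$$

**Proposition 2.1:** Under B1, for all $\nu\ge0$, $m\ge1$, $\delta\in(0,1]$ and $1\le i\le n$,
$$c\,\delta\min\{1,H_\nu\}^{1-i}\le E^i_{\nu,m}(\delta)\le C\,\delta\min\{1,H_\nu\}^{1-i}. \tag{2.3}$$
In particular,
$$c\,m^{1-n}\,\delta^{1-\theta^{\nu+1}}\le E^n_{\nu,m}(\delta)\le C\,\delta^{1-\theta^{\nu+1}}. \tag{2.4}$$

Estimate (2.4) follows from (2.3), because $H_\nu=\delta^{\theta^\nu/n}$ for $m=1$ and $H_\nu\le m\,\delta^{\theta^\nu/n}$ in general. For fixed $m$ and any sufficiently large fixed $K$, the number of rounds needed to reach the error $K\delta$ is thus
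$$\frac{\log\log(1/\delta)}{\log q}+O(1)\qquad(\delta\to0).$$
By (2.3), reaching the error $O(\delta)$ in a single round takes on the order of $\delta^{-(n-1)/2}$ curves.

The proof uses two lemmas. The determinant identity in the first is classical in the theory of Chebyshev systems [15].

**Lemma 2.1:** Assume B1, and let $J\subset[0,1]$ be an interval of length $h$.

(i) If $\dot p=Ap$ and $G\subset J$ has measure at least $h/4$, then $\|D_hp\|_J^2\le Ch^{-1}\int_Gp_1^2$.

(ii) If $\dot e=Ae+bw$, then $\|D_he\|_J\le C\big(h^{-1}\int_Je_1^2\big)^{1/2}+Ch^n\|w\|_J$.

(iii) Let $\gamma:J\to[0,1]$ be measurable and equal to $1$ on a set of measure at least $h/4$. For any $\xi^-,\xi^+\in\mathbb R^n$ there are $d$ and $\phi$, linear in $(\xi^-,\xi^+)$, such that $\dot d=Ad+b\gamma\phi$, the values of $D_hd$ at the left and right ends of $J$ are $\xi^-$ and $\xi^+$, and
$$\|D_hd\|_J+h^n\|\phi\|_J+h^{n+1}\|\dot\phi\|_J\le C(|\xi^-|+|\xi^+|).$$

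*Proof:* Rescaling time by $h$ and the state by $D_h$ preserves B1, so we may take $J=[0,1]$. After changing the signs of some coordinates, all $a_i$ are positive.

(i) For $s_i<\dots<s_n$ put $\Delta_i:=\det[\Phi_{il}(s_j,0)]_{j,l=i}^n$. We have $\Phi_{ii}=1$ and $\partial_s\Phi_{il}=a_{i+1}\Phi_{i+1,l}$. Hence $\Delta_n=1$, and subtracting consecutive rows gives
$$\Delta_i(s_i,\dots,s_n)=\int_{s_{j-1}<\sigma_j<s_j}\Delta_{i+1}(\sigma_{i+1},\dots,\sigma_n)\prod_{j=i+1}^na_{i+1}(\sigma_j)\,d\sigma_j .$$
So $\Delta_1$ is at least $\Lambda^{-n(n-1)/2}$ times its value for $a_i\equiv1$, which is a fixed positive multiple of the Vandermonde determinant. The subset of $G$ on which $p_1^2\le8\int_Gp_1^2$ has measure at least $1/8$. It therefore contains $n$ points at mutual distances at least $1/(16n)$. Cramer's rule at these points bounds $p(0)$, and (i) follows.

(ii) Subtract from $e$ the response to $w$ with zero initial value, and apply (i).

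(iii) The adjoint system $\dot\zeta=-A'\zeta$, with its coordinates in reverse order, is a chain satisfying B1 whose output is $b'\zeta$. By (i), the matrix $W:=\int_0^1\gamma(s)\Phi(1,s)bb'\Phi(1,s)'ds$ satisfies $W\ge cI$. Take $\phi(s):=b'\Phi(1,s)'W^{-1}(\xi^+-\Phi(1,0)\xi^-)$. ∎

The second lemma, which does not use B1, describes how to modify a system without changing the answers already given. Fix a $(\nu,m)$-estimator and give it the measurement $\tilde y=0$. Fix radii with $r_0\le1$ and $0<r_{k+1}\le r_k/4$, and start from $f_0=0$, $x^0=0$.

Given $(f_k,x^k)$ with $k\le\nu$, let $Q_k$ be the list of curves selected in the first $k$ rounds when the nonlinearity is $f_k$. Choose a measurable $v_k$ and a solution $d^k$ of $\dot d=Ad+bv_k$ such that
$$\|v_k\|\le r_k/4,\qquad\|d^k\|\le r_k/4, \tag{2.5a}$$
$$v_k(t)=0\ \text{ whenever }|z(t)-x^k(t)|<r_k\text{ for some }z\in Q_k. \tag{2.5b}$$
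With $\chi(\xi):=\min\{1,(2-2|\xi|)_+\}$, put
$$x^{k+1}:=x^k+d^k,\qquad f_{k+1}(t,\xi):=f_k(t,\xi)+v_k(t)\,\chi\Big(\frac{\xi-x^k(t)}{r_k}\Big). \tag{2.6}$$

**Lemma 2.2:** All the pairs $(f_k,x^k)$ are admissible. For $k<\nu$, the list $Q_{k+1}$ consists of $Q_k$ and $m$ curves that do not depend on the choice of $(v_k,d^k)$. The estimator returns the same vector for $f_\nu$ and $f_{\nu+1}$, so on one of the last two pairs its error in the $i$-th coordinate is at least $|d_i^\nu(0)|/2$.

*Proof:* Suppose that $f_k(t,\cdot)$ is $1$-Lipschitz and is constant on the ball of radius $r_k$ about $x^k(t)$. The term added in (2.6) is $1$-Lipschitz and vanishes outside this ball, so $f_{k+1}(t,\cdot)$ is $1$-Lipschitz. It equals $f_k(t,x^k(t))+v_k(t)$ on the concentric ball of radius $r_k/2$, which contains the ball of radius $r_{k+1}$ about $x^{k+1}(t)$. This continues the induction and shows that $x^{k+1}$ solves (1.1) with $f_{k+1}$. Moreover, $|f_k|$ and $|x^k|$ never exceed $\sum_l r_l/4\le1$.

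By (2.5b), $f_{k+1}=f_k$ along every curve of $Q_k$. The first $k$ rounds are therefore identical for the two nonlinearities, and so is the estimator's next action. ∎

*Proof of Proposition 2.1 (lower bound):* Before the answers of each round are given, we displace the trajectory at random, so that the new curves miss it most of the time. Successive displacements are smaller and slower, and their sum is hidden in the noise.

**Step 1 (scales):** Put $\beta_k:=8^{k-\nu}/2$ for $0\le k\le\nu$, so that $\sum\beta_k<1$. Fix $\lambda\in(0,1/2]$. Here $\lambda=1/2$ will do; smaller values are used in Section III. Let $M\ge1$ be a constant, chosen in Step 3. Let $h_0:=H_0$, and for $k<\nu$ let $h_{k+1}$ be the least number of the form $2^lh_0$, $l\in\mathbb Z$, with
$$h_{k+1}\ge M\beta_k^{-1}\psi(h_k). \tag{2.7}$$
By (2.2), $1\le h_{k+1}/H_{k+1}\le4M8^{\nu-k}(h_k/H_k)^\theta$. Hence
$$T:=h_\nu\le C_*H_\nu,\qquad C_*:=\prod_{l\ge1}(4M8^l)^{\theta^{l-1}}<\infty, \tag{2.8}$$
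and $C_*$ does not depend on $\nu$.

For $f=0$, the two solutions $0$ and $c\delta\,\Phi(\cdot,0)\mathbf 1_i$ show that
$$E^i_{\nu,m}(\delta)\ge c\delta. \tag{2.9}$$
This settles the case $C_*H_\nu>1$. We may therefore assume $T\le1$. Since $h_k>1$ would imply $h_{k+1}>1$, all $h_k$ are at most $1$. Then (2.2) and (2.7) give
$$h_k\le\beta_kh_{k+1}\le\beta_kT,\qquad k<\nu, \tag{2.10}$$
and $T/h_k$ is an integer. We apply Lemma 2.2 with $r_k:=\delta h_k^{-n}$ for $k\le\nu$ and $r_{\nu+1}:=r_\nu/4$.

**Step 2 (displacements):** Put
$$\rho_k(t):=\min_{z\in Q_k}|z(t)-x^k(t)|,\qquad B_k:=\{t\in[0,T]:\rho_k(t)<2r_k\},$$
with $\rho_0=\infty$. We shall maintain the inequality
$$|B_k|\le\beta_kT, \tag{2.11}$$
which is trivial for $k=0$. Divide $[0,T]$ into cells of length $h_k$, and call a cell $J$ *free* if $|B_k\cap J|\le h_k/2$. On every free cell, the weight
$$\gamma_k(t):=\min\big\{1,\ (\rho_k(t)/r_k-1)_+,\ 8\operatorname{dist}(t,h_k\mathbb Z)/h_k\big\}$$
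satisfies the hypothesis of Lemma 2.1(iii).

Let $k<\nu$. Call a cell *active* if it has two neighbors and both are free. The cells that are not free have total length at most $2|B_k|$. By (2.10) and (2.11), the inactive cells have total length at most $2h_k+4|B_k|\le6\beta_kT$.

Put $\sigma_k:=c_0\lambda\beta_k\delta$. For the active cells $J$, choose independent vectors $\xi_J$, uniformly distributed in $[-\sigma_k,\sigma_k]^n$. Define $d^J$ as follows:

- on the left neighbor of $J$, it is steered from $0$ to $D_{h_k}^{-1}\xi_J$;
- on $J$, it solves $\dot d=Ad$;
- on the right neighbor, it is steered back to $0$;
- elsewhere it vanishes.

Both transfers use Lemma 2.1(iii) with the weight $\gamma_k$. Let $d^k:=\sum_Jd^J$, and let $v_k=\gamma_k\phi_k$ be its forcing term. At most three summands are nonzero on any cell. So, for small enough $c_0$, on each cell
$$\|D_{h_k}d^k\|+h_k^n\|\phi_k\|+h_k^{n+1}\|\dot\phi_k\|\le\lambda\beta_k\delta. \tag{2.12}$$
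This implies (2.5a), and the definition of $\gamma_k$ gives (2.5b).

**Step 3 (avoiding the new curves):** Fix $t$ in an active cell $J$, and let $z$ be one of the $m$ new curves of $Q_{k+1}$. By Lemma 2.2, $z$ is not random. Condition on all the vectors other than $\xi_J$.

The map $\xi_J\mapsto D_{h_k}d^J(t)$ is upper triangular with unit diagonal. For every $j$, the last $j$ coordinates of $D_{h_k}d^J(t)$ therefore have a joint density bounded by $(2\sigma_k)^{-j}$. The event $|z(t)-x^{k+1}(t)|<2r_{k+1}$ confines the $l$-th coordinate to an interval of length $4r_{k+1}h_k^{l-1}$. The probability that it occurs for some new curve is thus at most
$$m\prod_{l=n-j+1}^n\frac{2r_{k+1}h_k^{l-1}}{\sigma_k}=\Big(\frac{2r_{k+1}}{\sigma_k}\,m^{1/j}h_k^{\,n-(j+1)/2}\Big)^j. \tag{2.13}$$
Take the $j$ that attains the minimum defining $\psi(h_k)$. By (2.7), the bracket equals
$$\frac{2}{c_0\lambda\beta_k}\Big(\frac{\psi(h_k)}{h_{k+1}}\Big)^n\le\frac{2\beta_k^{n-1}}{c_0\lambda M^n}.$$
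We choose $M$ with $M^n\ge2/(c_0\lambda)$. Then (2.13) is at most $\beta_k$.

For $t\in[0,T]\setminus B_k$, every old curve is at distance at least $2r_k-r_k/4\ge2r_{k+1}$ from $x^{k+1}(t)$. Adding the contributions of $B_k$, of the inactive cells and of the new curves, we find that the expectation of $|B_{k+1}|$ is at most $8\beta_kT=\beta_{k+1}T$. We fix a realization for which (2.11) holds at stage $k+1$.

**Step 4 (last displacement):** For $k=\nu$ the only cell is $[0,T]$, and it is free because $\beta_\nu=1/2$. By Lemma 2.1(iii), steer $d^\nu$ from $d^\nu(0)=\sigma_\nu T^{1-i}\mathbf 1_i$ to $d^\nu(T)=0$, and extend it by zero. Then (2.12) and (2.5) hold again. By (2.12), both $\|x_1^\nu\|$ and $\|x_1^{\nu+1}\|$ are at most $\delta$, so $\tilde y=0$ is a $\delta$-measurement of both pairs. Lemma 2.2 and (2.8) give an error of at least
$$\sigma_\nu T^{1-i}/2\ge c\,\delta H_\nu^{1-i}.\qquad∎$$

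*Proof of Proposition 2.1 (upper bound):* Let $(f,x)$ be the true pair. Call an admissible pair $(g,z)$ *consistent* if $\|z_1-\tilde y\|\le\delta$ and $g$ reproduces all the answers received so far. The true pair is always consistent. Suppose that, after $k$ rounds, every consistent pair satisfies
$$|g(t,x(t))-f(t,x(t))|\le2R_k\quad\text{for all }t. \tag{2.14}$$
This holds for $k=0$ with $R_0=1$. The difference $e:=z-x$ then obeys $|e_1|\le2\delta$ and $|\dot e_n|\le|e|+2R_k$. On any interval $J$ of length $h$, Lemma 2.1(ii) gives
$$\|D_he\|_J\le C\big(\delta+h^nR_k+h\|D_he\|_J\big).$$
Put $\bar h_k:=\min\{1,(\delta/R_k)^{1/n}\}$ and take $h=c\bar h_k$, with $c$ small enough to absorb the last term. We obtain, with $C_1\ge1$,
$$\|e_i\|\le C_1\delta\,\bar h_k^{1-i},\qquad i=1,\dots,n. \tag{2.15}$$

Let $R_{k+1}:=2C_1\delta\,\psi(\bar h_k)^{-n}$. The box defined by (2.15) can be covered by $m$ balls of radius $R_{k+1}$. Indeed, one ball suffices if no half-side exceeds $R_{k+1}$. If exactly $j\ge1$ half-sides exceed it, they are the last $j$, and by (2.1) the number of balls needed is at most
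$$\big(2C_1\delta\,\bar h_k^{(j+1)/2-n}/R_{k+1}\big)^j\le m.$$

The estimator picks one consistent pair $(g,z)$ and selects the $m$ translates of $z$ by the centers of these balls. At each time, one of them is within $R_{k+1}$ of $x(t)$, so (2.14) holds after round $k+1$. At the end it returns the initial value of any consistent pair.

With $\kappa:=(2C_1)^{-1/n}$ we have $\bar h_{k+1}=\min\{1,\kappa\psi(\bar h_k)\}$. Since $1+n\theta=n$, induction and (2.2) give $\bar h_k\ge\kappa^n\min\{1,H_k\}$. The claim now follows from (2.15) with $k=\nu$. ∎

## III. Applications

The estimator just described knows $\delta$ and searches over a class of functions. For $m=1$, linear least squares is enough.

For an interval $J$ of length $h$ and a bounded measurable $w$, let $S_J(w)$ be the solution $z$ of $\dot z=Az+bw$ on $J$ that minimizes $\int_J(z_1-\tilde y)^2$. It is given by the Gramian formula (2.16) of [1]. Comparison with the solution that starts from the true state shows that the root mean square of $z_1-x_1$ on $J$ is at most $2\delta+Ch^n\|w-\dot x_n\|_J$. By Lemma 2.1(ii), there is $C_2\ge1$ such that
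$$\|w-\dot x_n\|_J\le\varepsilon+\delta\quad\Longrightarrow\quad\|S_J(w)-x\|_J\le C_2(\delta h^{1-n}+h\varepsilon). \tag{3.1}$$
In [1] this map is applied on a single window, which shrinks from step to step. We apply it on all the cells of a partition, and let the cells grow.

*Algorithm*

**Step 1:** Given $\nu$ and $K\ge1$, put $\tau_k:=K^{-q^{\nu-k}/(n-1)}$ for $0\le k\le\nu$. Let $\mathcal P_k$ be the partition of $[0,1]$ into $\lceil2C_2/\tau_k\rceil$ equal cells.

**Step 2:** Put $z^0:=S_J(0)$ on each $J\in\mathcal P_0$. For $k=1,\dots,\nu$, put $z^k:=S_J\big(f(\cdot,z^{k-1}(\cdot))\big)$ on each $J\in\mathcal P_k$. Return $X:=z^\nu(0)$.

**Proposition 3.1:** Assume B1 and let $K\ge1$.

(i) For every $\delta\ge0$, every admissible pair and every $\delta$-measurement, the algorithm satisfies
$$\|z^\nu-x\|\le CK\delta+K^{1-q^{\nu+1}}. \tag{3.2}$$
This remains true if the values of $f$ are received with errors of size at most $\delta$.

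(ii) Suppose that a $(\nu,m)$-estimator satisfies $|X-x(0)|\le K\delta+B$ for all $\delta\in(0,1]$, all admissible pairs and all $\delta$-measurements. Then
$$B\ge K\,(Cm^{n-1}K)^{-q^{\nu+1}}. \tag{3.3}$$

Thus, for bounded noise gain and fixed $m$, the optimal order of convergence is $q=n/(n-1)$.

*Proof of Proposition 3.1:* (i) Put $\varepsilon_k:=\|z^k-x\|$ and $\varepsilon_{-1}:=1$. By (3.1),
$$\varepsilon_k\le C\delta\tau_k^{1-n}+\tfrac12\tau_k\varepsilon_{k-1}.$$
Since $(q-1)(n-1)=1$, we have $\prod_{l=k+1}^\nu\tau_l=K^{1-q^{\nu-k}}$ for $-1\le k\le\nu$. For $k\ge0$ this product equals $K\tau_k^{n-1}$. Hence
$$\varepsilon_\nu\le CK\delta\sum_{k=0}^\nu2^{k-\nu}+K^{1-q^{\nu+1}}.$$

(ii) Let $c\le1$ be the constant in (2.4), and take $\delta:=(2m^{n-1}K/c)^{-q^{\nu+1}}$. Then (2.4) gives $K\delta+B\ge2K\delta$. ∎

**Example 3.1:** For $n=2$, the optimal errors after $0,1,2,\dots$ evaluations are of order $\delta^{1/2},\delta^{3/4},\delta^{7/8},\dots$. With $K=2$, the algorithm has error at most $C\delta+2^{1-2^{\nu+1}}$. The convergence is quadratic, although $f$ need not be differentiable.

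**Remark 3.1:** The triangular systems of [1] have the more general form $\dot x_i=a_{i+1}(t,x_1,u)x_{i+1}+f_i(t,x_1,u)$, $\dot x_n=f_n(t,x,u)$. Our lower bounds apply to this class, since it contains (1.1). Part (i) also extends to it for $\delta\le1$, if the couplings $a_i(t,\tilde y(t),u(t))$ satisfy B1 and bounds are known for the trajectory, the dynamics and their Lipschitz constants.

To see this, replace the argument $x_1$ by $\tilde y$ in the first $n-1$ equations. This leaves a known forcing term and an unknown one of size $O(\delta)$. Subtract the linear responses to both from $x$, and truncate $f_n$ outside the known region. The result is a system (1.1) whose output and nonlinearity are available up to errors $O(\delta)$. The proof of (i) applies, with constants that depend on the known bounds.

The nonlinearities built in Section II may vary rapidly in time, and they are only Lipschitz in the state. The next result shows that the first feature does not affect the order $q$, whereas the second is essential.

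**Proposition 3.2:** Assume B1.

(i) Require admissible $f$ to be also $1$-Lipschitz in $t$, and the selected curves to be $V$-Lipschitz, where $V\ge V_0(n,\Lambda)$. Then (2.3) holds with $H_0:=\delta^{1/(n+1)}$ and with constants that also depend on $V$.

(ii) Let $s=p+\alpha$, where $p\ge1$ is an integer and $0<\alpha\le1$. Require instead that admissible $f$ also have state derivatives of order $p$ that are $\alpha$-Hölder with constant $1$. Let each answer include all the state derivatives up to order $p$ along the curve. Then $E^n_{\nu,m}(\delta)$ lies between two positive multiples of
$$\delta^{\min\{1,\mu_\nu\}},\qquad\mu_\nu:=\frac1n\sum_{k=0}^\nu(s\theta)^k,$$
with constants that also depend on $s,\nu,m$. In particular, for fixed $m$, one round gives the error $O(\delta)$ if and only if $s\ge n$.

*Proof of Proposition 3.2:* (i) Repeat the proof of the lower bound with the new $H_0$. Now $r_k\le r_0=h_0\le h_k$. The function $\rho_k$ is $(V+C)$-Lipschitz for $k\ge1$, so every $\gamma_k$ is $C(V+1)/r_k$-Lipschitz. Also, $\gamma_k$ vanishes at the ends of the cells. By (2.12), $|\phi_k|\le\lambda\beta_kr_k$ and $|\dot\phi_k|\le\lambda\beta_k$ on each cell. The term added in (2.6) is therefore $C(V+1)\lambda\beta_k$-Lipschitz in $t$. For small $\lambda$, these constants sum to at most $1$.

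In the upper bound, $\dot e_n$ is now $C$-Lipschitz. Lemma 2.1(ii), applied to the chain $(e,\dot e_n)$ of length $n+1$, gives (2.15) for $k=0$ with $\bar h_0=\delta^{1/(n+1)}$. The rest is unchanged. The selected curves are translates of admissible trajectories, so they are $V_0$-Lipschitz for a constant $V_0$.

(ii) For the upper bound, select one consistent trajectory in each round. By (2.15), its error is at most $\varepsilon_k:=C_1\max\{\delta,\delta^{1/n}R_k^\theta\}$. Taylor's formula gives (2.14) with $R_{k+1}=C\varepsilon_k^s$. Since $\mu_{k+1}=1/n+s\theta\mu_k$ and $1/n+s\theta\ge1$, induction yields $\varepsilon_k\le C\delta^{\min\{1,\mu_k\}}$.

For the lower bound, (2.9) allows us to assume that $\mu_\nu<1$ and that $\delta$ is small. Replace $\chi$ by a smooth function with values in $[0,1]$ that equals $1$ for $|\xi|\le1/2$ and has compact support in $|\xi|<1$. Put $h_0:=\delta^{1/n}$ and $r_k:=(\delta h_k^{-n})^{1/s}$. Let $h_{k+1}$ be the least number $2^lh_0$ for which
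$$r_{k+1}\le\kappa\,\delta h_k^{1-n},$$
where $\kappa>0$ is a constant. By induction, $\delta h_k^{1-n}$ is comparable to $\delta^{\mu_k}$. So $h_k\le1$ for small $\delta$, and $r_{k+1}\le\kappa r_k^sh_k\le\kappa r_k$.

Estimate (2.12) now gives $\|v_k\|,\|d^k\|\le\lambda\beta_kr_k^s$. The term added in (2.6) thus has Lipschitz constant at most $C\lambda\beta_k$, and its derivatives of order $p$ have Hölder constants at most $C\lambda\beta_k$. For each $t$, it vanishes near the points of the curves in $Q_k$. Choose $\lambda$ so that all $f_k$ are admissible. Then choose $\kappa\le1/4$ so small that (2.10) holds and that (2.13), with $j=1$, is at most $\beta_k$. Steps 2–4 give an error of at least $c\delta h_\nu^{1-n}$, which is comparable to $\delta^{\mu_\nu}$. ∎

## IV. Weaker Hypotheses and Factorial Convergence

A distinctive feature of [1] is that the couplings need only be measurable and nonzero. Accordingly, we replace B1 by:

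**B2.** Each $a_i$ is measurable, and $0<|a_i|\le\Lambda$.

As in [1], the initial time $t_0$ now matters. The notions of Section II are understood on $[t_0,1]$, and error bounds refer to all admissible pairs and all their $\delta$-measurements.

**Proposition 4.1:** Assume B2. For almost every $t_0\in[0,1)$ and every $\eta>0$, there are a constant $K$ and $(\nu,1)$-estimators, $\nu=1,2,\dots$, such that
$$|X-x(t_0)|\le K\big(\delta+\eta^\nu/\nu!\big)\quad\text{for all }\delta\in[0,1]. \tag{4.1}$$

*Proof of Proposition 4.1:* Let $t_0$ be a Lebesgue point of all the $a_i$, and shift it to $0$. Constants may now depend on the couplings and on $t_0$. As $h\to0$, the functions $a_i(h\,\cdot)$ converge in $L^1(0,1)$ to nonzero constants. The rescaled transition matrices therefore converge uniformly to that of an observable constant chain. So Lemma 2.1(i) with $G=J$, Lemma 2.1(ii) and (3.1) hold for $J=[0,h]$, uniformly for $h$ up to some $T_0\le1$.

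Let $\Gamma:=\exp\Lambda$, which bounds $|\Phi|$. Take $T\le\min\{T_0,1/\Gamma\}$ and put $\tau(p):=(\Gamma T)^p/p!$. A *block of length $p$* transforms a curve $z$ with $\|z-x\|_{[0,T]}\le\varepsilon$ as follows. First compute the initial value $\xi$ of $S_{[0,T\tau(p)]}\big(f(\cdot,z(\cdot))\big)$. Then apply to $z$, $p$ times, the Picard map
$$z\mapsto\Phi(t,0)\xi+\int_0^t\Phi(t,s)\,b\,f(s,z(s))\,ds.$$
The first Picard step reuses the evaluation that gave $\xi$, so the block takes $p$ rounds. By the usual Picard estimate and (3.1), the new error is at most
$$\Gamma\exp(\Gamma T)\,|\xi-x(0)|+\tau(p)\varepsilon\le C_3\tau(p)\,\varepsilon+C_3\delta\,(T\tau(p))^{1-n}, \tag{4.2}$$
where $C_3\ge1$ does not depend on $T$ or $p$.

Put $N_0:=0$, $p_j:=\min\{1+\lfloor N_{j-1}/n\rfloor,\ \nu-N_{j-1}\}$ and $N_j:=N_{j-1}+p_j$, stopping when $N_l=\nu$. Starting from $z=0$, execute blocks of lengths $p_l,p_{l-1},\dots,p_1$, in this order, and return the initial value of the last curve.

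For $j<l$ we have $N_j\le(n+1)p_j$, so $\binom{N_j}{p_j}\le(3n+3)^{p_j}$. Also $\binom{N_l}{p_l}\le2^{N_l}$. Multiplying these bounds gives
$$\prod_{i\le j}C_3\tau(p_i)\le\frac{(C_4T)^{N_j}}{N_j!},\qquad j\le l,$$
with $C_4$ independent of $T$. By (4.2), and since $\tau$ is nonincreasing, the final error is at most
$$\|x\|\frac{(C_4T)^\nu}{\nu!}+C_3T^{1-n}\delta\sum_{N\ge0}\frac{(C_4T)^N}{N!}\,\tau\big(1+\lfloor N/n\rfloor\big)^{1-n}.$$
The logarithm of the $N$-th term of the series is $-(N/n)\log N+O(N)$, so the series converges. Choosing $T\le\eta/C_4$ gives (4.1). ∎

The next result shows that no better rate is valid throughout the class B2, even if the initial time may be chosen freely. It also shows that neither the sign condition nor the lower bound in B1 can be dropped from Proposition 3.1(i).

**Proposition 4.2:** Let $n\ge2$, and let $\eta_\nu\to0$ be any positive sequence. There is a measurable function $a$ with $|a|\equiv1$ such that the chain with $a_n=a$ and all other couplings equal to $1$ has the following property. For every $t_0\in[0,1)$, $K>0$ and $m\ge1$, and all sufficiently large $\nu$, no $(\nu,m)$-estimator satisfies (4.1) with $\eta_\nu$ in place of $\eta$. The same holds for a suitable $a$ with $0<a\le1$.

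*Proof of Proposition 4.2:* **Step 1 (the coupling):** Choose nondecreasing integers $j(\nu)\ge0$ that tend to infinity so slowly that $4^{j(\nu)}\le\nu$ and $4^{j(\nu)}\eta_\nu\to0$. Then choose a nonincreasing sequence $\omega_j\in(0,1]$ with $\omega_{j(\nu)}\le\nu^{-4\nu}$ for all $\nu$. Let
$$U_j:=\bigcup_{0\le i<2^j}[\,i2^{-j},\ i2^{-j}+4^{-j}\,],\qquad j\ge0.$$
Since $|U_j|=2^{-j}$, for almost every $t$ there is a largest index $l(t)$ with $t\in U_{l(t)}$. Put $l(t):=0$ on the remaining null set. We need a coupling such that
$$\Big|\int_{J'}a\,\Big|\le\omega_j\quad\text{for every }j\text{ and every interval }J'\subset U_j. \tag{4.3}$$
In the positive case, take $a(t):=\omega_{l(t)}$.

In the other case, take $a(t):=(-1)^{\lfloor\Omega_{l(t)}t\rfloor}$, with an increasing positive sequence $\Omega_j$. For $L\ge j$, ignoring the sets $U_i$ with $i>L$ changes $a$ on a set of measure at most $2^{-L}$. After this change, $J'$ splits into at most $2^{L+2}$ intervals, on each of which $a$ is a square wave with half-period at most $1/\Omega_j$. The integral in (4.3) is therefore at most $2^{1-L}+2^{L+2}/\Omega_j$ in absolute value. Choosing first $L$ and then $\Omega_j$ large gives (4.3).

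**Step 2 (displacements):** Fix $t_0$, $m$, a large $\nu$ and a $(\nu,m)$-estimator. Put $j:=j(\nu)$, and take a component $J$ of $U_j$ inside $(t_0,t_0+2^{1-j}]$. Divide $J$ into $2\nu+1$ cells of length $h:=4^{-j}/(2\nu+1)$. Let $I_0$ be the union of the two outermost cells, $I_1$ the union of the next two, and so on, up to the central cell $I_\nu$.

We apply Lemma 2.2 with $r_k:=(\kappa h)^k$ and $\kappa:=1/(160m)$. Let $\pi_k(t)$ be the number of curves $z\in Q_k$ with $|z(t)-x^k(t)|<r_k$. We maintain
$$\Pi_k:=\frac1h\sum_{l=k}^\nu2^{k-l}\int_{I_l}\pi_k\le\frac12, \tag{4.4}$$
starting from $\Pi_0=0$. By (4.4), $\pi_k$ vanishes on at least half of each cell of $I_k$.

For $k<\nu$, choose $\xi$ uniformly in $[0,r_kh/8]$. On the part of the left cell of $I_k$ where $\pi_k=0$, let $v_k$ be constant with integral $\xi$. On the corresponding part of the right cell, let it be constant with integral $-\xi$. Put $v_k=0$ elsewhere, and $d^k(t_0)=0$. Then $\|v_k\|\le r_k/4$ and $\|d^k\|\le\xi$, so (2.5) holds. The coordinate $d^k_n$ equals $\xi$ on every $I_l$ with $l>k$, and it vanishes outside $J$.

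A curve counted by $\pi_{k+1}(t)$ is either new or already counted by $\pi_k(t)$. For $t\in I_l$ with $l>k$, the last coordinate alone shows that each such candidate is counted with probability at most $2r_{k+1}/(r_kh/8)=16\kappa$. The expectation of $\Pi_{k+1}$ is therefore at most
$$16\kappa\,(2\Pi_k+4m)\le80m\kappa=1/2.$$
We fix a value of $\xi$ that preserves (4.4).

**Step 3 (last displacement):** Put $\beta:=r_\nu h/8$ and $d^\nu(t_0):=\beta b$. Let $v_\nu$ be constant with integral $-\beta$ on the part of $I_\nu$ where $\pi_\nu=0$, and zero elsewhere. Then (2.5) holds. By Lemma 2.2, the error is at least $\beta/2$ on one of the last two pairs.

It remains to bound their outputs. The function $x_n^\nu$ vanishes outside $J$, and $|\dot x_n^\nu|\le1$. For $t\in J$,
$$x^\nu_{n-1}(t)=\int_{\min J}^t\Big(\int_s^ta\Big)\dot x^\nu_n(s)\,ds,$$
and $x^\nu_{n-1}$ is constant on each side of $J$. By (4.3), $\|x^\nu_1\|\le\|x^\nu_{n-1}\|\le\omega_j$. Moreover, $0\le d^\nu_n\le\beta$ and $d_n^\nu$ vanishes to the right of $J$, so $\|d^\nu_1\|\le2^{1-j}\beta$. Thus $\tilde y=0$ is a $\delta$-measurement of both pairs for $\delta:=\omega_j+2^{1-j}\beta$.

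Finally, for large $\nu$,
$$\beta\ge\frac1{24\nu^2}\Big(\frac{\kappa\,4^{-j}}{3\nu}\Big)^\nu\ge\nu^{-3\nu}.$$
Hence $\delta=o(\beta)$. Since $4^j\eta_\nu\to0$, also $\eta_\nu^\nu/\nu!\le(3\eta_\nu/\nu)^\nu=o(\beta)$. Neither $\beta$ nor $\delta$ depends on the estimator, so for all large $\nu$ the error $\beta/2$ exceeds $K(\delta+\eta_\nu^\nu/\nu!)$. ∎

## V. Conclusion

For the chains (1.1), we have determined how far the sequence of estimates in [1] can be accelerated by deterministic schemes with bounded noise gain. If the couplings have fixed signs and are bounded above and away from zero, the optimal order for Lipschitz nonlinearities is $n/(n-1)$. Least squares on growing cells attains it, and no fixed number of parallel evaluations improves it. For bounded measurable nonzero couplings, factorial convergence is attainable at almost every initial time, and nothing faster can be guaranteed. Randomized estimators, and nonlinearities that depend on unmeasured states in the intermediate equations, are not treated here.
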